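# Convergence and breakdown of the polynomial Galerkin method for optimal feedback control in global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controlled consensus-based optimization steers its particles with a feedback law obtained from a polynomial Galerkin approximation of a discounted Hamilton–Jacobi–Bellman (HJB) equation. The scheme has no viscosity and no boundary condition, and it is not coercive at the small discounts needed to escape local minima. We prove that it nevertheless converges with spectral accuracy under a pointwise condition on the optimal flow. The theorem holds in every dimension, for every positive discount, for control-affine dynamics, and uniformly over all downward closed bases. For small discounts it covers smooth separable objectives such as the Rastrigin function, and an open set of non-separable objectives with arbitrarily many local minima. We also identify two obstructions. Policy evaluation can diverge for a real-analytic, globally stabilizing feedback. In one dimension, a single kink of the value function keeps all Galerkin solutions, of all degrees, a fixed distance away from it. Finally, we derive a convergence rate for the controlled particle system.

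**Key words.** global optimization, Hamilton–Jacobi–Bellman PDEs, successive Galerkin approximation, hyperbolic cross, consensus-based optimization

**MSC codes.** 65N35, 65N12, 49L25, 90C26

## 1. Introduction

Consensus-based optimization (CBO) [2] minimizes a function $f$ with $N$ interacting particles and without derivatives. Huang, Herty, Kalise and Kantas [1] accelerate it with a feedback control $u$:

$$
dX^i_t=\big[-\lambda(X^i_t-v_t)+\beta u(X^i_t)\big]dt+\sigma\operatorname{Diag}(X^i_t-v_t)\,dB^i_t,
\qquad
v_t=\frac{\sum_i X^i_te^{-\alpha f(X^i_t)}}{\sum_i e^{-\alpha f(X^i_t)}} .
\tag{1.1}
$$

If all particles coincide, they remain at rest only at a zero of $u$. The final accuracy of (1.1) is therefore decided by the solver that produces $u$. This paper studies when that solver converges.

### The HJB equation and its Galerkin approximation

Let $\Omega=(-1,1)^d$ and $\mu>0$, and let $f$ be Lipschitz. The value function

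$$
V(x)=\inf\Big\{\int_0^\infty e^{-\mu t}\big(f(y)+\tfrac12|\dot y|^2\big)dt:\ y(0)=x,\ y(t)\in\overline\Omega\Big\}
$$

is Lipschitz and is a viscosity solution in $\Omega$ of

$$
\mu V+\tfrac12|DV|^2=f;
\tag{1.2}
$$

see [3, Chapter IV]. The optimal feedback is $-DV$. A cube $(-R,R)^d$ and a control cost $\frac\epsilon2|u|^2$ reduce to this case, with $\mu$ replaced by $R\sqrt\epsilon\,\mu$.

Convergence of exact and quasi-optimal trajectories to global minimizers is studied in [4, 5]. The feedback in [1] is computed differently, by requiring the residual of (1.2) to be orthogonal to a space of polynomials. This is the successive Galerkin approximation of Beard, Saridis and Wen [6, 7], which also underlies the high-dimensional solvers in [8, 9, 10].

The convergence argument in [1] follows [6, 7]. It assumes that the computed coefficients stay bounded, and it passes from a small residual to a small coefficient error by linear independence. That step needs a stability estimate uniform in the basis, which linear independence does not provide. The usual energy method gives such an estimate when $\mu>\frac12\max\Delta V$, but this excludes small discounts. Recent analyses treat the undiscretized iteration [11] or use artificial viscosity [12, 13, 14]. We know of no stability estimate for the unmodified polynomial scheme at small discount.

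### Main contributions of this work

1. **Convergence.** Theorem 2.2 gives existence, local uniqueness and spectral convergence of Galerkin solutions, with constants independent of the basis. Proposition 2.3 verifies its hypothesis for non-convex objectives.
2. **Smoothness is not sufficient.** For $d\ge2$, the policy evaluation step can diverge for an analytic, globally stabilizing feedback (Theorem 2.4).
3. **Kinks prevent convergence.** Theorem 2.5 proves this for $d=1$, for separable solutions in any dimension, and under additional conditions for $d=2$. Replacing the Galerkin equalities by inequalities restores convergence for every Lipschitz objective (Proposition 2.6).
4. **A rate for controlled-CBO.** With the computed feedback and a large enough gain, (1.1) converges exponentially at a rate independent of $N$ (Corollary 3.1).

The main observation is that the Legendre projection is orthogonal in a whole scale of weighted Sobolev spaces. This fact is classical in approximation theory [15]. It lets us run the energy method at high order, where contraction of the optimal flow takes the place of the discount. That exchange is the idea behind radial point estimates [16]. A multiplier in the style of Morawetz [17] accommodates non-convexity, and a compactness argument in the style of Schatz [18] removes lower-order terms.

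The obstruction at kinks is a stationary, polynomial counterpart of Tadmor's argument for the Fourier approximation of Burgers' equation [19]. Its planar version uses the entropy of Jin and Kohn [20].

Section 2 states the results on the solver, and Section 3 applies them to (1.1). Section 4 treats two benchmarks. The longer proofs are in the appendices.

## 2. Galerkin approximation of the HJB PDE

We allow control-affine dynamics $\dot y=-F(y)+g(y)u$. With $G=gg^\top$, the HJB operator is

$$
\mathcal H(W)=\mu W+F\cdot DW+\tfrac12DW\cdot G\,DW-f .
$$

Equation (1.2) is the case $F=0$, $G=I$.

A finite set $\Lambda\subset\mathbb N_0^d$ is *lower* if $k\in\Lambda$ and $k'\le k$ imply $k'\in\Lambda$. Total degree sets and hyperbolic crosses are examples. Let $\mathbb P_\Lambda=\operatorname{span}\{x^k:k\in\Lambda\}$, and let $P_\Lambda$ be the $L^2(\Omega)$ projection onto it. Write $\overline n(\Lambda)$ for the largest total degree in $\Lambda$, and $\underline n(\Lambda)$ for the largest $n$ with $\{|k|\le n\}\subset\Lambda$.

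The Galerkin equations are

$$
W\in\mathbb P_\Lambda,\qquad P_\Lambda\mathcal H(W)=0 .
\tag{2.1}
$$

The successive approximation algorithm is Newton's method for (2.1):

$$
P_\Lambda\big(\mu W_{m+1}+(F+G\,DW_m)\cdot DW_{m+1}-f-\tfrac12DW_m\cdot G\,DW_m\big)=0 .
\tag{2.2}
$$

Put $\omega_k=1-x_k^2$. For a tuple $I=(i_1,\dots,i_s)$ of length $|I|=s$, put $\omega_I=\omega_{i_1}\cdots\omega_{i_s}$ and $\partial_I=\partial_{i_1}\cdots\partial_{i_s}$. Define

$$
\langle u,w\rangle_s=\sum_{|I|=s}\int_\Omega\omega_I\,\partial_Iu\,\partial_Iw,\qquad
|u|_s^2=\langle u,u\rangle_s,
$$

$$
\|u\|_s^2=\sum_{j\le s}|u|_j^2,\qquad
\|w\|_{X_s}=\|w\|_0+\|Dw\|_{s-1}.
$$

### Convergence

**Assumption 2.1.**

(i) $F$, $G$ and $f$ are smooth on $\overline\Omega$, and $\mathcal H(V)=0$ has a solution $V\in C^\infty(\overline\Omega)$. We write $b=F+G\,DV$.

(ii) $x_kb_k(x)>0$ whenever $|x_k|=1$.

(iii) There is a field $\zeta(x)=(p_kx_k+q_k)_{k=1}^d$, with constants $p_k,q_k$, such that for all $x\in\overline\Omega$ and $\xi\ne0$,

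$$
S(x,\xi)+(b\cdot\xi)(\zeta\cdot\xi)>0,
\qquad
S(x,\xi):=\sum_{j,k}\omega_j\,\partial_jb_k\,\xi_j\xi_k+\sum_kx_kb_k\,\xi_k^2 .
$$

By (ii), the closed loop $\dot y=-b(y)$ stays in the cube, so $V$ is the value function by the verification argument. The inequality $S>0$ says that the closed loop contracts the metric $\sum_kdx_k^2/\omega_k$. The term containing $\zeta$ relaxes this requirement in the direction of motion. The relaxation matters because trajectories slow down and speed up again as they cross local wells of $f$.

**Theorem 2.2.** *Let $\mu>0$ and let Assumption 2.1 hold. There are integers $s_0,n_0$ and constants $\delta_0,c>0$ such that the following holds for every lower set with $\underline n(\Lambda)\ge n_0$.*

(a) *Equation (2.1) has exactly one solution $V_\Lambda$ with $\|V_\Lambda-V\|_{X_{s_0}}\le\delta_0$.*

(b) *For each $s\ge s_0$ there are $C_s,n_s$, independent of $\Lambda$, such that*

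$$
\|V_\Lambda-V\|_{X_s}\le C_s\|V-P_\Lambda V\|_{X_{s+1}}\qquad\text{if }\underline n(\Lambda)\ge n_s .
$$

*In particular, $\|V_\Lambda-V\|_{C^r(\overline\Omega)}=O(\underline n(\Lambda)^{-p})$ as $\underline n(\Lambda)\to\infty$, for all $r$ and $p$.*

(c) *If $W_0\in\mathbb P_\Lambda$ and $\|W_0-V_\Lambda\|_{X_{s_0}}\le c/\overline n(\Lambda)$, then (2.2) is well defined and converges quadratically to $V_\Lambda$.*

*Proof.* See Appendix A. ∎

For large total degree sets or hyperbolic crosses, (b) and (c) show that the solution at one degree is a valid initial guess at twice that degree.

From here on we consider (1.2), except in Appendix A. Call a smooth function $\phi$ on a compact interval *admissible* if it has a unique global minimizer $z$, which is interior and has $\phi''(z)>0$. Any number of other local minima is allowed. Set

$$
\mu_0(\phi)=\inf_{x\ne z}\ \frac{\phi(x)-\phi(z)}{\big|\int_z^x\sqrt{2(\phi(t)-\phi(z))}\,dt\big|}>0 .
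$$

**Proposition 2.3.**

(a) *Let $f(x)=\sum_kf_k(x_k)$ with admissible $f_k$, and let $\mu<\min_k\mu_0(f_k)$. Each one-dimensional problem satisfies Assumption 2.1. If $\Lambda$ has degree $n_k$ in $x_k$, the sum of the one-dimensional solutions of degrees $n_k$ solves (2.1). Its $k$th feedback component has error $O(n_k^{-p})$ in $C^r$ for all $p$ and $r$, with constants independent of $d$.*

(b) *Let $f(x)=\phi(|x-x^*|)$, where $x^*\in\Omega$ and $\phi$ is even and admissible on $[-2\sqrt d,2\sqrt d]$. Let $\mu<\mu_0(\phi)$. Then Assumption 2.1 holds for every smooth objective in a $C^2$ neighborhood of $f$.*

(c) *If $V=\frac12x\cdot Ax$ with $A$ symmetric, then (ii) implies (iii).*

(d) *Let $V\in C^\infty(\mathbb R^d)$ solve (1.2), tend to infinity at infinity, and have a bounded Hessian. Suppose it has a single critical point, which is nondegenerate. For every compact set $K$ there is a diffeomorphism $\Psi$ with $K\subset\Psi(\Omega)$ such that the equation for $V\circ\Psi$ satisfies Assumption 2.1.*

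*Proof.* See Appendix C. ∎

### Two obstructions

By Proposition 2.3(d), condition (iii) mainly restricts the coordinates in which the polynomials are written. Some restriction of this kind is necessary. For $d\ge2$, consider

$$
V_0(x)=x_1^2+\big(x_2-\tfrac12\cos\pi x_1\big)^2+\sum_{k\ge3}x_k^2 .
$$

This function is analytic and satisfies (ii). Its only critical point is a nondegenerate minimum. It is the value function of the objective $\mu V_0+\frac12|DV_0|^2$.

**Theorem 2.4.** *Let $d\ge2$, $0<\mu\le1$ and $b=DV_0$. For every $f$ outside a meager subset of $C^\infty(\overline\Omega)$, there are nested lower sets $\Lambda_j$ with $\underline n(\Lambda_j)\to\infty$ and the following property. Every solution $W\in\mathbb P_{\Lambda_j}$ of the policy evaluation equations*

$$
P_{\Lambda_j}\big(\mu W+b\cdot DW-f-\tfrac12|b|^2\big)=0
$$

*satisfies $\|DW\|_{L^2}\ge j$.*

The sets in this theorem are strongly anisotropic. The next obstruction applies to every lower set.

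**Theorem 2.5.** *Let $f$ be Lipschitz.*

(a) *Let $d=1$ and $V\notin C^1(\Omega)$. There is $c>0$ such that every solution $W$ of (2.1), of every degree, satisfies $\|W-V\|_{L^1}\ge c$.*

(b) *The same conclusion holds in any dimension for additively separable solutions $W$, if $f$ is additively separable and $V\notin C^1(\Omega)$.*

(c) *Let $d=2$ and let $V$ be semiconcave. Denote by $\Gamma$ the jump set of $DV$ and by $\nu$ its normal. Suppose that solutions $W_j$ of (2.1) converge to $V$ in $L^1(\Omega)$, and that $DW_j$ converges to the trace of $DV$ in $L^3(\partial\Omega)$. Then*

$$
\int_\Gamma|DV^+-DV^-|^3\,\big(\nu\otimes\nu-\tfrac12I\big)\,ds=0 .
$$

*In particular, such convergence is impossible if $\Gamma$ has positive length and its normals make angles smaller than $\pi/4$ with a fixed line.*

*Proof of Theorems 2.4 and 2.5.* See Appendix B. ∎

Part (b) covers the algorithm of [1] started from the zero control. For separable data, the linear operator in (2.2) preserves separable polynomials. Every uniquely determined iterate is therefore separable.

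The obstruction comes from the equalities in (2.1), since the same integrals do determine $V$. The next result combines the subsolution formulation of [21] with testing against squares, as in [22].

**Proposition 2.6.** *Let $f$ be Lipschitz. Let $\Lambda_j\supset\Lambda_j'+\Lambda_j'$ be lower sets with $\underline n(\Lambda'_j)\to\infty$. The convex program*

$$
\max\Big\{\int_\Omega W:\ W\in\mathbb P_{\Lambda_j},\ \int_\Omega\mathcal H(W)q^2\le0\ \text{ for all }q\in\mathbb P_{\Lambda'_j}\Big\}
$$

*has maximizers, and they converge to $V$ in $H^1(\Omega)$.*

*Proof.* Let $W\in H^1$ satisfy $\mathcal H(W)\le0$ almost everywhere. Take a probability density $\rho\in C_c^\infty(\Omega)$ and put

$$
W^\tau(x)=\int W\big((1-\tau)x+\tau y\big)\rho(y)\,dy .
$$

This function is smooth on $\overline\Omega$, and Jensen's inequality gives $\mathcal H(W^\tau)\le C\tau$. Integrating along trajectories gives $W^\tau\le V+C\tau/\mu$. Hence $W\le V$.

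Applied to $V$, the same construction shows that $V^\tau-2C\tau/\mu$ is a smooth strict subsolution. Its projections are feasible for large $j$, so the optimal values have lower limit at least $\int V$.

The constraint with $q=1$ reads $\frac12\|DW\|_{L^2}^2\le\int(f-\mu W)$. It gives the existence of maximizers $W_j$ and a bound for them in $H^1$. By weak lower semicontinuity, any weak limit satisfies the constraints for all polynomials $q$, and is thus a subsolution. Its integral is at least $\int V$, so it equals $V$.

Finally,

$$
\limsup_j\tfrac12\|DW_j\|_{L^2}^2\le\int(f-\mu V)=\tfrac12\|DV\|_{L^2}^2,
$$

so the convergence is strong. ∎

## 3. Consequences for the controlled-CBO dynamics

Particles can leave the cube, so the feedback must be extended. With $\Pi$ the nearest-point projection onto $\overline\Omega$, set

$$
u_\Lambda(x)=-DV_\Lambda(\Pi x)-(x-\Pi x).
$$

**Corollary 3.1.** *Let $f$ be locally Lipschitz on $\mathbb R^d$, and suppose that for some $x^*\in\Omega$ and $0<a_0\le a_1$,*

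$$
a_0|x-x^*|^2\le f(x)-f(x^*)\le a_1|x-x^*|^2 .
$$

*Let $V_\Lambda$ be given by Theorem 2.2 or Proposition 2.3(a). Assume $(x-x^*)\cdot DV\ge c_0|x-x^*|^2$ on $\overline\Omega$ for some $c_0>0$, as holds for the separable and radial objectives above. Put $K=10a_1/a_0$ and $c_1=\min(c_0/4,1/2)$.*

*For every $\alpha>0$ and all large $\underline n(\Lambda)$, there is a point $z$ with $|z-x^*|\le\|DV_\Lambda-DV\|_\infty/c_0$ and the following property. For every $N$, the solution of (1.1) with $u=u_\Lambda$ satisfies*

$$
\mathbb E M_t\le e^{-(2\beta c_1-4\lambda\sqrt K-4\sigma^2K)t}\,\mathbb EM_0,
\qquad M_t=\frac1N\sum_i|X_t^i-z|^2 .
$$

*Proof.* We have $V_\Lambda\to V$ in $C^2$. Thus $DV_\Lambda$ satisfies (ii), and $V_\Lambda$ has an interior minimizer $z$. The bound on $|z-x^*|$ follows from $c_0|z-x^*|\le|DV(z)|$.

Next, $(x-z)\cdot DV_\Lambda\ge\frac{c_0}2|x-z|^2$ on $\overline\Omega$. Near $x^*$ this follows from $D^2V(x^*)\ge c_0I$, and elsewhere from uniform convergence. Together with (ii), it gives $(x-z)\cdot u_\Lambda(x)\le-c_1|x-z|^2$ on $\mathbb R^d$.

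Let $r=|z-x^*|$, and take $\Lambda$ so large that $4\alpha a_1r^2\le1$. We claim that $|v-z|^2\le KM$.

- If $M\le r^2$, the average of $\alpha(f(X^i)-f(x^*))$ is at most $1$. By Jensen's inequality each normalized weight is at most $e/N$. Hence $|v-z|^2\le eM$.
- If $M>r^2$, we use that the Gibbs average of $f$ is at most its arithmetic average. This gives $|v-x^*|^2\le4(a_1/a_0)M$, and the claim follows.

Consequently $\frac1N\sum_i|X^i-v|^2\le4KM$. By Itô's formula, the drift of $M_t$ is at most $(-2\beta c_1+4\lambda\sqrt K+4\sigma^2K)M_t$. The coefficients are locally Lipschitz, so stopping and Gronwall's inequality give non-explosion and the estimate. ∎

## 4. Benchmark problems

### 4.1. Rastrigin function

The experiments in [1] use the cube $[-2,2]^d$ with control weight and discount both equal to $0.1$. In our normalization, $\mu<0.064$ and, up to a constant,

$$
f_k(x)=4x^2+20\sin^2(2\pi x).
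$$

Since $4x^2\le f_k\le800x^2$, we have $\mu_0(f_k)\ge0.2$. Proposition 2.3(a) therefore applies at these parameters. For the hyperbolic cross of degree $J$, the Galerkin equations have a solution whose feedback components converge faster than every power of $J$, uniformly in the dimension.

### 4.2. A double well

Let $f(x)=(x^2-\frac14)^2+\tau x$ and $0<\mu\le\frac12$. For $\tau=0$, the value function vanishes at $\pm\frac12$ and is positive between them. Moving to the nearer well at speed $\sqrt{2f}$ gives

$$
V(x)\le\tfrac{\sqrt2}{3}\big(\tfrac12-|x|\big)^2(1+|x|),\qquad\text{hence}\qquad \mu V<f\ \text{ on }(-\tfrac12,\tfrac12).
$$

By (1.2), $V$ is not differentiable at any maximum point in this interval. The value function depends continuously on $(\mu,\tau)$ in the uniform norm. The kink therefore persists for small $\tau$, uniformly for $\mu$ in a compact subinterval of $(0,\frac12]$.

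For small $\tau\ne0$, the objective is admissible. The scheme then has convergent solutions for $\mu<\mu_0(f)$, and none on an interval of larger discounts. A continuation from large to small discounts, as proposed in [1], has to cross that interval.

## 5. Conclusions

The polynomial Galerkin method does not need a large discount or added viscosity. Under Assumption 2.1 it is stable uniformly over lower sets and spectrally accurate, also for objectives with many local minima. Smoothness and completeness of the basis do not guarantee convergence, and kinks can exclude it.

The constants in Theorem 2.2 may depend on $d$, and the convergence of the iteration is local. Two cases are not decided here. One is a smooth, non-separable value function that violates (iii), approximated with total degree sets or hyperbolic crosses. The other is convergence of non-separable Galerkin solutions to a value function with kinks when $d\ge3$.

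## Appendix A. Proof of Theorem 2.2

Constants may depend on $s$ and on the problem, but never on $\Lambda$. We write

$$
\mathcal Lw=\mu w+b\cdot Dw,\qquad Q(w)=\tfrac12Dw\cdot G\,Dw,
$$

so that $\mathcal H(V+w)=\mathcal Lw+Q(w)$.

### A.1. Weighted norms

Let $\ell_k$ be the orthonormal Legendre polynomials and $\omega=1-x^2$. We use the following classical facts [15], valid for $j\le k$:

$$
(-1)^j\big(\omega^j\ell_k^{(j)}\big)^{(j)}=\frac{(k+j)!}{(k-j)!}\,\ell_k,
$$

$$
|\omega^{j/2}\ell_k^{(j)}|\le C_j(1+k)^{j+1/2},\qquad
|\ell_k^{(j)}|\le C_j(1+k)^{2j+1/2}.
$$

By the identity, the tensor Legendre basis is orthogonal for every form $\langle\cdot,\cdot\rangle_s$. If $u_k$ are the coefficients of a smooth function $u$, then

$$
\|u\|_s^2\asymp\sum_k(1+|k|)^{2s}u_k^2,
\qquad
\langle u,w\rangle_s=\langle P_\Lambda u,w\rangle_s\quad(w\in\mathbb P_\Lambda).
\tag{A.1}
$$

The two bounds and the Cauchy–Schwarz inequality give

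$$
\|\omega_I^{1/2}\partial_Iu\|_\infty\le C\|u\|_{|I|+d+1},
\qquad
\|u\|_{C^r(\overline\Omega)}\le C\|u\|_{2r+d+1}.
\tag{A.2}
$$

In particular, for smooth $u$ we have $\|u-P_\Lambda u\|_{C^r}=O(\underline n(\Lambda)^{-p})$ for all $r$ and $p$.

Suppose $s\ge2d+4$ and $|I|+|J|\le s$. The shorter tuple has length at most $s/2$, and $s/2+d+1\le s-1$. Applying (A.2) to that factor gives

$$
\|(\omega_I\omega_J)^{1/2}\partial_Iu\,\partial_Jv\|_0\le C\,\|u\|_{\max(|I|,s-1)}\,\|v\|_{\max(|J|,s-1)} .
\tag{A.3}
$$

### A.2. The stability estimate

By compactness, the form in (iii) is at least $\kappa|\xi|^2$ for some $\kappa>0$. Fix an integer $s_*\ge2d+4$ with

$$
s_*\kappa\ge1+\tfrac12\|\operatorname{div}b\|_\infty .
$$

**Lemma A.1.** *For every $s\ge s_*$ there are $\delta,C,n>0$ with the following property. Let $\Lambda$ be lower with $\underline n(\Lambda)\ge n$. Let $w\in\mathbb P_\Lambda$ and $t\in[0,1]$, and let $a$ be a smooth vector field such that*

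$$
\theta:=\|a\|_s+t\|w\|_{X_s}\le\delta .
$$

*Then*

$$
\|w\|_{X_s}\le C\,\big\|P_\Lambda\big(\mathcal Lw+a\cdot Dw+tQ(w)\big)\big\|_s .
$$

*Proof.* Put

$$
r=\mathcal Lw+a\cdot Dw+tQ(w),\qquad \tilde b=b+a+tG\,Dw,\qquad E=\|w\|_{X_{s-1}}+\theta\|w\|_{X_s}.
$$

By (A.2), $\|\tilde b-b\|_{C^1}\le C\theta$. For small $\delta$, the field $\tilde b$ therefore satisfies (ii).

**Step 1: testing with $w$ at order $s$.** Let $|I|=s$, and let $I_m$ be $I$ with its $m$th entry removed. Leibniz's rule gives

$$
\partial_Ir=\mu\,\partial_Iw+\tilde b\cdot D\partial_Iw+\sum_{m=1}^s\partial_{i_m}b\cdot D\partial_{I_m}w+R_I .
$$

The remainder $R_I$ contains three kinds of terms:

- terms of $b\cdot Dw$ with at least two derivatives on $b$;
- terms of $a\cdot Dw$ with at least one derivative on $a$;
- terms of $tQ(w)$ with at most $s-1$ derivatives on each factor $Dw$.

After multiplication by $\omega_I^{1/2}$, the first kind is bounded in $L^2$ by $C\|w\|_{X_{s-1}}$. By (A.3), the others are bounded by $C\theta\|w\|_{X_s}$. Thus $\|\omega_I^{1/2}R_I\|_0\le CE$.

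We integrate the transport term by parts. The boundary term is nonnegative by (ii), and $\partial_k\omega_k=-2x_k$. Hence

$$
\int\omega_I(\tilde b\cdot D\partial_Iw)\,\partial_Iw\ \ge\
\int\Big(\sum_{m=1}^sx_{i_m}\tilde b_{i_m}\omega_{I_m}-\tfrac12\omega_I\operatorname{div}\tilde b\Big)(\partial_Iw)^2 .
$$

Replacing $\tilde b$ by $b$ on the right costs at most $C\theta\|w\|_{X_s}^2$. Now sum over $I$. Each position $m$ contributes the same amount, and $|w|_s\le|Dw|_{s-1}$. We obtain

$$
\langle r,w\rangle_s\ \ge\ s\sum_{|J|=s-1}\int\omega_J\,S(x,D\partial_Jw)-\tfrac12\|\operatorname{div}b\|_\infty|Dw|_{s-1}^2-CE\|w\|_{X_s}.
\tag{A.4}
$$

**Step 2: testing with $\zeta\cdot Dw$ at order $s-1$.** Let $|J|=s-1$. By Leibniz's rule and (A.3), the differences

$$
\partial_Jr-b\cdot D\partial_Jw
\qquad\text{and}\qquad
\partial_J(\zeta\cdot Dw)-\zeta\cdot D\partial_Jw
$$

have $L^2$ norm at most $CE$ after multiplication by $\omega_J^{1/2}$. Since $E\le C\|w\|_{X_s}$, it follows that

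$$
\langle r,\zeta\cdot Dw\rangle_{s-1}\ \ge\ \sum_{|J|=s-1}\int\omega_J\,(b\cdot D\partial_Jw)(\zeta\cdot D\partial_Jw)-CE\|w\|_{X_s}.
\tag{A.5}
$$

**Step 3: combining the estimates.** Add $s$ times (A.5) to (A.4), and apply (iii) with $\xi=D\partial_Jw$. By the choice of $s_*$,

$$
\langle r,w\rangle_s+s\langle r,\zeta\cdot Dw\rangle_{s-1}\ \ge\ |Dw|_{s-1}^2-CE\|w\|_{X_s}.
$$

Since $\Lambda$ is lower, the operators $\partial_k$ and $x_k\partial_k$ preserve $\mathbb P_\Lambda$. Both test functions therefore lie in $\mathbb P_\Lambda$. By (A.1), the left side is at most $C\|P_\Lambda r\|_s\|w\|_{X_s}$.

For small $\delta$ we absorb the term containing $\theta$ and conclude that

$$
\|w\|_{X_s}\le C\big(\|P_\Lambda r\|_s+\|w\|_{X_{s-1}}\big).
\tag{A.6}
$$

**Step 4: removing the last term.** Suppose the lemma is false. Then there are data with $\underline n(\Lambda_j)\to\infty$, $\theta_j\to0$ and

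$$
\|P_{\Lambda_j}r_j\|_s\big/\|w_j\|_{X_s}\to0 .
$$

Let $\hat w_j=w_j/\|w_j\|_{X_s}$. By (A.1) and (A.2), a subsequence converges in $X_{s-1}$ and in $C^1(\overline\Omega)$. Its limit $\hat w$ is nonzero by (A.6).

Moreover, $r_j/\|w_j\|_{X_s}\to\mathcal L\hat w$ uniformly. Thus $\mathcal L\hat w$ is orthogonal to every polynomial, and so it vanishes. Solutions of $\dot y=-b(y)$ stay in $\overline\Omega$, and along them

$$
\hat w(y(0))=e^{-\mu T}\hat w(y(T))\to0\qquad(T\to\infty).
$$

Hence $\hat w=0$, a contradiction. ∎

### A.3. The nonlinear equations

Set $s_0=s_*+1$.

**Existence and the error bound.** Fix $s\ge s_0$. Put $\eta=V-P_\Lambda V$ and $a=-G\,D\eta$. For $w\in\mathbb P_\Lambda$, define

$$
\Phi_t(w)=P_\Lambda\big(\mathcal Lw+a\cdot Dw+tQ(w)+t\,\mathcal H(P_\Lambda V)\big).
$$

Then $\Phi_1(w)=P_\Lambda\mathcal H(P_\Lambda V+w)$. Since $\mathcal H(P_\Lambda V)=-\mathcal L\eta+Q(\eta)$, estimate (A.3) gives, for large $\underline n(\Lambda)$,

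$$
\|a\|_s+\|\mathcal H(P_\Lambda V)\|_s\le C\|\eta\|_{X_{s+1}} .
$$

The right side tends to zero as $\underline n(\Lambda)\to\infty$. By Lemma A.1, every zero of $\Phi_t$ in the ball $\|w\|_{X_s}\le\delta/2$ then satisfies

$$
\|w\|_{X_s}\le C\|\eta\|_{X_{s+1}}<\delta/2 .
$$

The same lemma shows that the linear map $\Phi_0$ is invertible. By homotopy invariance of the Brouwer degree, $\Phi_1$ has a zero $w$ in the ball. The polynomial $P_\Lambda V+w$ solves (2.1) and obeys the first bound in (b). The second bound follows from (A.2).

**Uniqueness.** Let $W$ and $W'$ solve (2.1) and lie within $\delta_0$ of $V$ in $X_{s_0}$. Their difference $w$ satisfies

$$
P_\Lambda(\mathcal Lw+a\cdot Dw)=0,\qquad a=G\,D\big(\tfrac12(W+W')-V\big),\qquad\|a\|_{s_*}\le C\delta_0 .
$$

For small $\delta_0$, Lemma A.1 with $s=s_*$ and $t=0$ gives $w=0$. In particular, the solutions constructed for different $s$ agree once $\underline n(\Lambda)$ is large. This proves (a) and (b).

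**The iteration.** With $z_m=W_m-V_\Lambda$ and $a=G\,D(W_m-V)$, equation (2.2) reads

$$
P_\Lambda(\mathcal Lz_{m+1}+a\cdot Dz_{m+1})=P_\Lambda Q(z_m).
$$

If $\|z_m\|_{X_{s_0}}$ is small, Lemma A.1 shows that this square system is uniquely solvable. Together with (A.3), it gives $\|z_{m+1}\|_{X_{s_*}}\le C\|z_m\|_{X_{s_0}}^2$.

By (A.1), $\|z\|_{X_{s_0}}\le C\,\overline n(\Lambda)\|z\|_{X_{s_*}}$ on $\mathbb P_\Lambda$. Therefore

$$
\|z_{m+1}\|_{X_{s_0}}\le C\,\overline n(\Lambda)\,\|z_m\|^2_{X_{s_0}},
$$

which proves (c). ∎

## Appendix B. Proofs of the obstructions

### B.1. Proof of Theorem 2.4

An overbar denotes the average over $x_2,\dots,x_d$. We have

$$
\bar b_1(x)=2x-\tfrac\pi4\sin2\pi x .
$$

This odd function is strictly convex on $(0,\frac12)$ and positive on $[\frac12,1]$. Its slope at $0$ is $2-\pi^2/2<-2\mu$. It has exactly two other zeros, both with positive slope. Averaging has thus created equilibria that the closed loop does not have.

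**The averaged operator.** Let $T\phi=\mu\phi+\bar b_1\phi'$. We claim that if $\phi\in H^1(-1,1)$ and $T\phi$ is smooth, then $\phi$ is smooth.

Only the zeros of $\bar b_1$ need attention. Let $z$ be a zero with slope $\gamma$. Since $\mu+j\gamma\ne0$ for all integers $j\ge0$, an equation $T\phi=\psi$ with smooth $\psi$ has a formal power series solution at $z$. Borel's lemma reduces it to an equation with a right side that is flat at $z$. Integrating from $z$ with an integrating factor then gives a smooth local solution.

On either side of $z$, a nonzero homogeneous solution equals $|x-z|^{-\mu/\gamma}$ times a smooth nonvanishing function. The exponent is nonzero and less than $\frac12$, so such a solution is not in $H^1$. This proves the claim.

It also shows that $T$ is injective on $C^\infty[-1,1]$. However, $T$ is not surjective. To see this, take a nonzero smooth $\psi\ge0$ supported strictly between two consecutive zeros. A smooth solution of $T\phi=\psi$ would vanish near both zeros. Integration between them with the integrating factor rules this out.

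**Adding finitely many mixed modes.** Let $Z_m$ be spanned by the Legendre polynomials with $|k|\le m$ and $(k_2,\dots,k_d)\ne0$. Let $Y_m=C^\infty[-1,1]\oplus Z_m$, where the first summand consists of functions of $x_1$. The orthogonal projection $\Pi_m:C^\infty(\overline\Omega)\to Y_m$ is continuous and surjective. On $Y_m$, put

$$
T_m=\Pi_m(\mu+b\cdot D).
$$

This operator differs from $T\oplus I$ by an operator of finite rank. The two therefore agree on a subspace $Y'$ of some finite codimension $\varrho$. Since $T\oplus I$ is injective and not surjective, $T_mY'$ has codimension at least $\varrho+1$. Hence $T_m$ is not surjective.

By the open mapping theorem for Fréchet spaces, the range of $T_m$ is meager in $Y_m$, and its preimage under $\Pi_m$ is meager. Outside a meager set of objectives we thus have

$$
\Pi_m\big(f+\tfrac12|b|^2\big)\notin T_mY_m\qquad\text{for all }m .
\tag{B.1}
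$$

**Divergence.** Fix such an $f$ and an integer $m$. Consider the lower sets

$$
\Lambda_{m,n}=\{|k|\le m\}\cup\{(j,0,\dots,0):j\le n\}.
$$

Suppose that solutions exist for arbitrarily large $n$, with gradients bounded in $L^2$. Testing with $1$ bounds their means. A subsequence then converges weakly in $H^1$ to some $\phi+w$, with $\phi\in H^1(-1,1)$ and $w\in Z_m$.

The limit satisfies the averaged equation and the equations tested against $Z_m$. The averaged equation shows that $T\phi$ is smooth. By the claim, $\phi$ is smooth, which contradicts (B.1).

Given $m_j$, we can therefore choose $n_j\ge m_j$ such that every solution on $\Lambda_{m_j,n_j}$ has gradient norm at least $j$. Taking $m_{j+1}>n_j$ makes the sets nested and exhausting. ∎

### B.2. Proof of Theorem 2.5

Testing (2.1) with $1$ gives

$$
\tfrac12\|DW\|_{L^2}^2=\int(f-\mu W).
$$

The value function satisfies the same identity. If Galerkin solutions converge to $V$ in $L^1$, their gradients thus converge weakly in $L^2$, and their norms converge. So the solutions converge strongly in $H^1$.

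Below we write $h=f-\mu W$.

**Part (a).** The functional

$$
\mathcal I(W)=\int_{-1}^1\big(\omega h'W'-\tfrac43xhW'\big)\,dx
$$

is continuous on $H^1$. For a polynomial $W$, the test function $\phi=\omega W''-\frac23xW'$ has degree at most that of $W$. Moreover,

$$
\tfrac12(W')^2\phi=\tfrac16\big(\omega(W')^3\big)' .
$$

Integration by parts gives $\int\mathcal H(W)\phi=\mathcal I(W)$. Hence $\mathcal I$ vanishes on all Galerkin solutions.

Now take $W=V$, so that $(V')^2=2h$ almost everywhere. The supersolution property excludes local minima of $V$ in $\{h>0\}\cap\Omega$. On each component of this set, $V$ is therefore monotone, or it increases up to a single point $z$ and then decreases.

On each monotone piece, the integrand of $\mathcal I(V)$ equals $\frac13(\omega(V')^3)'$. The function $\omega(V')^3$ tends to zero at both ends of each component. On $\{h=0\}$ the integrand vanishes almost everywhere. Summing over the turning points $z$ gives

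$$
\mathcal I(V)=\tfrac23\sum_z\omega(z)\,\big(2h(z)\big)^{3/2}.
$$

If there were no turning point, $V'$ would be continuous. Thus $\mathcal I(V)>0$, and no sequence of Galerkin solutions can converge to $V$ in $L^1$.

**Part (b).** Here $V=\sum_kV_k(x_k)$, and some $V_k$ is not $C^1$. Let $W=\sum_kW_k(x_k)$ solve (2.1). Testing with polynomials in $x_k$ shows that, after adding a constant, $W_k$ solves the one-dimensional Galerkin equations.

Suppose such solutions converge to $V$ in $L^1$. Then $W_k'\to V_k'$ in $L^2$. The one-dimensional equation tested with $1$ gives convergence of the means as well. This contradicts (a).

**Part (c).** For a symmetric, trace-free $2\times2$ matrix $A$, put

$$
\Sigma(p)=\tfrac23|p|^2Ap-\tfrac13(p\cdot Ap)\,p .
$$

For smooth $W$ we have $\operatorname{div}\Sigma(DW)=|DW|^2\,A:D^2W$. By rotation and scaling, it suffices to check this for $A=\operatorname{diag}(1,-1)$, where

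$$
\Sigma(p)=\big(\tfrac13p_1^3+p_1p_2^2,\ -\tfrac13p_2^3-p_1^2p_2\big).
$$

With $\mathbf n$ the outer normal, define

$$
\mathcal I_A(W)=\int_{\partial\Omega}\big(\Sigma(DW)-2hA\,DW\big)\cdot\mathbf n\,ds+2\int_\Omega Dh\cdot A\,DW .
$$

For a polynomial $W$, this equals $2\int\mathcal H(W)\,A:D^2W$. It vanishes for Galerkin solutions, because $A:D^2W\in\mathbb P_\Lambda$. The assumed convergence gives $\mathcal I_A(V)=0$.

Since $V$ is Lipschitz and semiconcave, $DV\in BV(\Omega)$. Thus $\mathcal I_A(V)$ is the total mass of the measure

$$
\operatorname{div}\Sigma(DV)-2h\,A:D^2V .
$$

We use the chain rule for $BV$ functions [23, Theorem 3.96]. The diffuse part of the derivative obeys the classical rule, and the jump part is given by the difference of the traces. The diffuse parts cancel because $|DV|^2=2h$.

On $\Gamma$, continuity of $h$ and semiconcavity give $DV^\pm=t\nu^\perp\mp q\nu$ with $q>0$. The density of the jump part is

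$$
(\nu\cdot A\nu)\Big(-2\big(\tfrac13q^3+t^2q\big)+2q(t^2+q^2)\Big)=\tfrac43q^3\,\nu\cdot A\nu .
$$

Its integral over $\Gamma$ vanishes for every symmetric, trace-free $A$. This is the stated identity. ∎

## Appendix C. Verifying Assumption 2.1

We prove Proposition 2.3, beginning with two observations.

**Fields with straight trajectories.** Let $b=\rho(x)(x-x^*)$, with $\rho>0$ smooth and $x^*\in\Omega$. Condition (ii) is clear. If $\xi\ne0$ and $(x-x^*)\cdot\xi=0$, then

$$
S(x,\xi)=\rho(x)\sum_k(1-x_kx_k^*)\,\xi_k^2>0 .
$$

By compactness of $\overline\Omega\times\{|\xi|=1\}$, condition (iii) holds with $\zeta=C(x-x^*)$ for large $C$. The derivatives of $\rho$ may be arbitrarily large.

**The one-dimensional value function.** Let $\phi$ be admissible with minimizer $z$, and let $\mu<\mu_0(\phi)$. The system

$$
\dot x=p,\qquad \dot p=\phi'(x)-\mu p
$$

has a saddle at $(z,0)$. Its unstable manifold is locally a smooth graph $p=v(x)$ with $v'(z)>0$. Along this graph,

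$$
\tfrac12v^2=\phi-\phi(z)-\mu\int_z^xv .
$$

As long as $v$ has the sign of $x-z$, this identity gives $|v|\le\sqrt{2(\phi-\phi(z))}$. Substituting this bound back gives

$$
\tfrac12v^2\ge(1-\mu/\mu_0)\big(\phi-\phi(z)\big).
$$

The graph therefore extends smoothly over the whole interval. The function $V=\phi(z)/\mu+\int_z^xv$ solves (1.2), and $V'=\rho(x)(x-z)$ with $\rho$ smooth and positive.

**Part (a).** The two observations verify Assumption 2.1 in each coordinate. The residual of the sum of the one-dimensional Galerkin solutions is the sum of their residuals. Each of these is orthogonal to every monomial in $\mathbb P_\Lambda$. The error bound is Theorem 2.2 with $d=1$.

**Part (b).** For even $\phi$, the one-dimensional solution is even. Composing it with $|x-x^*|$ gives a smooth solution $V$ on a neighborhood of $\overline\Omega$, with $DV=\rho(x)(x-x^*)$ and $\rho>0$. So Assumption 2.1 holds for $f$.

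The graph of $DV$ is a piece of the unstable manifold of the hyperbolic equilibrium $(x^*,0)$ of

$$
\dot x=p,\qquad\dot p=Df(x)-\mu p .
$$

Unstable manifolds of smooth fields are smooth, and their compact pieces vary continuously in $C^1$ under $C^1$ perturbations of the field [24, Chapter 2]. Let $\tilde f$ be smooth and $C^2$-close to $f$, and extend it to a neighborhood of the cube so that it stays close. We obtain a smooth invariant graph $p=\tilde b(x)$ with $\tilde b$ close to $DV$ in $C^1$.

The flow multiplies $dp\wedge dx$ by $e^{-\mu t}$, and it contracts tangent vectors of the graph in backward time. The form therefore vanishes on the graph, so $\tilde b=D\tilde V$ for some smooth $\tilde V$. Invariance of the graph gives

$$
D\big(\mu\tilde V+\tfrac12|D\tilde V|^2-\tilde f\big)=0 .
$$

After adding a constant, $\tilde V$ solves (1.2). Conditions (ii) and (iii) are open in the $C^1$ topology of $b$, which proves (b).

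**Part (c).** For $b=Ax$, condition (ii) says that $A_{kk}>\sum_{j\ne k}|A_{kj}|$ for all $k$. We have

$$
S=\sum_kA_{kk}\xi_k^2+\sum_{j<k}A_{jk}\big[(\omega_j+\omega_k)\xi_j\xi_k+x_jx_k(\xi_j^2+\xi_k^2)\big].
$$

The bracket has absolute value at most $\xi_j^2+\xi_k^2$. Hence $S>0$ for $\xi\ne0$, and (iii) holds with $\zeta=0$.

**Part (d).** After a rigid motion, the critical point is $0$ and $A=D^2V(0)$ is diagonal and positive definite. Let $b=DV$. Choose a smooth function $\chi$ that vanishes near $0$ and equals $1$ outside the unit ball, and put

$$
b_r(x)=Ax+\chi(x/r)\big(b(x)-Ax\big).
$$

For small $r$, the flow $\varphi_t$ of $b_r$ is complete, and $DV\cdot b_r>0$ away from $0$. All backward orbits therefore converge to $0$. For large $t$, the expression

$$
\Psi_r(y)=\varphi_t(e^{-tA}y)
$$

does not depend on $t$. It defines a diffeomorphism of $\mathbb R^d$ with $\Psi_r^*b_r=Ay$.

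As $r\to0$, both $r^{-1}b(rx)$ and $r^{-1}b_r(rx)$ converge to $Ax$ in $C^\infty_{\mathrm{loc}}$. Hence $r^{-1}\Psi_r(ry)$ converges to the identity in the same sense. For small $r$, we also have $\Psi_r^*b=Ay$ outside the ball of radius $2r$. It follows that

$$
\sup_{\mathbb R^d}\big|D(\Psi_r^*b)-A\big|\to0 .
$$

This quantity is unchanged by a dilation of $y$. For the field $Ay$, condition (ii) holds and $S=\sum_kA_{kk}\xi_k^2$. Fix a small $r$, and take $\Psi(y)=\Psi_r(Ry)$ with $R$ so large that $K\subset\Psi(\Omega)$.

The equation for $V\circ\Psi$ has $F=0$ and $G=(D\Psi)^{-1}(D\Psi)^{-\top}$. Its field $\Psi^*b$ vanishes at $0$, and is therefore $C^1$-close to $Ay$ on $\overline\Omega$. So Assumption 2.1 holds with $\zeta=0$. ∎
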